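# A short proof of second-order optimality conditions for set-valued vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Lin, Zeng, Peng and Li used second-order composed contingent epiderivatives to obtain a necessary condition for weak efficiency in constrained set-valued vector equilibrium problems. The setting is that of real normed spaces, with ordering cones that have nonempty interior. We prove their theorem, in a slightly stronger form, by applying one elementary fact about open convex cones twice. The proof needs no double sequences, no case distinction and no quoted result. We also give short proofs of their unconstrained necessary condition and, for cone-convex data and tangent directions, of their multiplier rule and sufficient conditions.

**MSC:** 90C46; 91B50

**Keywords:** set-valued vector equilibrium problems; composed contingent epiderivatives; open convex cones; weak efficiency; second-order optimality conditions

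## 1 Introduction

Optimality conditions for vector equilibrium problems are usually derived either from convexity or from a generalized derivative. Gong [1] characterized several kinds of efficient solutions of constrained problems under cone-convexity, and Ma and Gong [2] gave first-order conditions in normed spaces. In set-valued optimization, Li *et al.* [3] built a second-order epiderivative by taking the contingent cone of a contingent cone, and Zhu *et al.* [4] derived Karush-Kuhn-Tucker conditions from a derivative of the same type. Second-order conditions based on other epiderivatives were later obtained by Zhang and Wang [5] and by Luu *et al.* [6].

Wang *et al.* [7] applied the composed construction to set-valued vector equilibrium problems. Their central result, [7, Theorem 4.3], is a necessary condition for the constrained problem that assumes no convexity of the data. Its proof unfolds the two contingent cones into doubly indexed sequences, distinguishes two cases according to the sign of a coefficient, and settles one case with a formula for interior tangent cones taken from Jiménez and Novo [8]. The sequence argument is carried out separately for the related Theorems 4.1 and 4.4 of [7]. We know of no shorter published proof of these results.

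Our proof rests on the following implication, in which $Q$ is an open convex cone and $p\in\operatorname{cl}Q$:

$$S\cap Q=\emptyset\quad\Longrightarrow\quad T(S,p)\cap(Q+\mathbb Rp)=\emptyset .$$

Since $Q+\mathbb Rp$ is again an open convex cone, the conclusion has the same form as the hypothesis. Weak efficiency gives the hypothesis for an epigraph $S$, and two applications give the theorem.

We do not claim the implication as new. It can be deduced from the principle, going back to Dubovitskii and Milyutin [9], that a direction tangent to one set cannot be an interior direction of a disjoint set, together with the formula from [8]. Here we verify it by a single identity, so that neither ingredient is needed. The simplification comes from writing it in a form that can be iterated and applying it to the whole epigraph.

Section 2 fixes the setting. Section 3 recalls the epiderivative and proves two facts about iterated contingent cones. Section 4 derives the six optimality results of [7], numbered as they are there. The complete proof of the main theorem consists of inclusion (1), Proposition 3.1 and the proof of Theorem 4.3.

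## 2 Preliminaries and notations

Let $X,Y,Z$ be real normed spaces. Let $C\subset Y$ and $D\subset Z$ be closed convex pointed cones with nonempty interiors, and let $C^*$ and $D^*$ consist of the continuous linear functionals that are nonnegative on $C$ and on $D$, respectively. We write $\operatorname{cone}M=\{tm: t\ge0,\ m\in M\}$ and $\mathbb Ra=\{\lambda a:\lambda\in\mathbb R\}$. The latter set is denoted by $\operatorname{line}\{a\}$ in [7].

**Definition 2.1** (see [10]) For a subset $S$ and a point $p$ of a real normed space $W$, the contingent cone is

$$T(S,p)=\{h\in W:\ \exists\, t_n\downarrow0,\ \exists\, h_n\to h\text{ with }p+t_nh_n\in S\text{ for all }n\}.$$

This set is stable under multiplication by positive scalars, and it contains $0$ when $p\in S$.

**Definition 2.2** An *open convex cone* is a nonempty open set $Q\subset W$ that is stable under addition and under multiplication by positive scalars. It need not contain $0$.

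If $Q$ is an open convex cone and $p\in W$, then $Q+\mathbb Rp$ is plainly an open convex cone containing $Q$. Moreover,

$$\operatorname{cl}Q+Q\subset Q. \tag{1}$$

Indeed, given $a\in\operatorname{cl}Q$ and $h\in Q$, choose $a'\in Q$ so close to $a$ that $h+a-a'\in Q$, and add $a'$.

Let $E\subset X$ be nonempty. Let $F:E\times E\to2^Y$ and $G:E\to2^Z$ have nonempty values, with $0\in F(x,x)$ for all $x\in E$. Put

$$K=\{x\in E:G(x)\cap(-D)\ne\emptyset\},\qquad F_{x_0}(x)=F(x_0,x),\qquad (F_{x_0},G)(x)=F(x_0,x)\times G(x).$$

**Definition 2.3** (see [7])

(i) A point $x_0\in E$ is a weakly efficient solution of the unconstrained problem (USVVEP) if $F(x_0,x)\cap(-\operatorname{int}C)=\emptyset$ for every $x\in E$.

(ii) A point $x_0\in K$ is a weakly efficient solution of the constrained problem (CSVVEP) if the same relation holds for every $x\in K$.

For $H:E\to2^Y$, set $\operatorname{epi}H=\{(x,y):x\in E,\ y\in H(x)+C\}$. When $E$ is convex, $H$ is called $C$-convex if

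$$\lambda H(x_1)+(1-\lambda)H(x_2)\subset H(\lambda x_1+(1-\lambda)x_2)+C$$

for all $x_1,x_2\in E$ and $0<\lambda<1$. In that case $\operatorname{epi}H$ is convex. For the map $(F_{x_0},G)$, these notions refer to the cone $C\times D$.

## 3 Second-order composed contingent epiderivatives

**Definition 3.1** (see [7]) Let $H:E\to2^Y$, $y_0\in H(x_0)$ and $(u,v)\in X\times Y$. The second-order composed contingent epiderivative of $H$ is given by

$$D''H_+(x_0,y_0,u,v)(x)=\bigl\{y:(x,y)\in T\bigl(T(\operatorname{epi}H,(x_0,y_0)),(u,v)\bigr)\bigr\}.$$

Its graph therefore has the form $T(T(S,p),q)$. All the necessary conditions will come from the next proposition.

**Proposition 3.1** *Let $Q\subset W$ be an open convex cone, let $S\subset W$ be disjoint from $Q$, and let $p,q\in\operatorname{cl}Q$. Then*

(i) $T(S,p)\cap(Q+\mathbb Rp)=\emptyset$;

(ii) $T(T(S,p),q)\cap(Q+\mathbb Rp+\mathbb Rq)=\emptyset$.

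*Proof* (i) Suppose that $h-\lambda p\in Q$ for some $\lambda\in\mathbb R$, and take any $t_n\downarrow0$ and $h_n\to h$. For large $n$ we have $1+\lambda t_n>0$ and $h_n-\lambda p\in Q$, so (1) gives

$$p+t_nh_n=(1+\lambda t_n)\,p+t_n(h_n-\lambda p)\in\operatorname{cl}Q+Q\subset Q.$$

These points lie outside $S$. Hence $h\notin T(S,p)$.

(ii) Apply (i) to the set $T(S,p)$, the open convex cone $Q+\mathbb Rp$ and the point $q\in\operatorname{cl}Q\subset\operatorname{cl}(Q+\mathbb Rp)$. □

The second proposition is used only for the sufficient conditions. It is a consequence of the known description of $T(T(S,p),q)$ for convex $S$ (see [7, Proposition 2.3]), but we prove it directly.

**Proposition 3.2** *If $S\subset W$ is convex, $p\in S$ and $q\in T(S,p)$, then*

$$S-p+\mathbb Rq\subset T(T(S,p),q).$$

*Proof* Let $s\in S$ and $\lambda\in\mathbb R$, and let $t>0$ satisfy $1+\lambda t>0$. Since $(1+\lambda t)q\in T(S,p)$, there are $\tau_n\downarrow0$ and $q_n\to(1+\lambda t)q$ with $p+\tau_nq_n\in S$. For large $n$, convexity gives

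$$p+\tau_n\bigl[(1-t\tau_n)q_n+t(s-p)\bigr]=(1-t\tau_n)(p+\tau_nq_n)+t\tau_ns\in S.$$

The bracket tends to $q+t(s-p+\lambda q)$, which therefore belongs to $T(S,p)$. This holds for all small $t>0$, so $s-p+\lambda q\in T(T(S,p),q)$. □

## 4 Second-order optimality conditions of weakly efficient solutions

From now on $x_0\in E$ and $y_0=0\in F_{x_0}(x_0)$. We begin with the unconstrained problem.

**Theorem 4.1** *If $x_0$ is a weakly efficient solution of (USVVEP) and $(u,v)\in X\times(-C)$, then*

$$\bigl[D''(F_{x_0})_+(x_0,y_0,u,v)(x)+\mathbb Rv\bigr]\cap(-\operatorname{int}C)=\emptyset\quad\text{for all }x\in X.$$

*Proof* Since $C+\operatorname{int}C\subset\operatorname{int}C$, weak efficiency implies that $S=\operatorname{epi}F_{x_0}$ is disjoint from $Q=X\times(-\operatorname{int}C)$. Apply Proposition 3.1(ii) with $p=(x_0,0)$ and $q=(u,v)$. It shows that the graph of the epiderivative misses $X\times(-\operatorname{int}C+\mathbb Rv)$, which is the assertion. □

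**Theorem 4.2** *Let $E$ be convex, let $F_{x_0}$ be $C$-convex, and let $(u,v)\in T(\operatorname{epi}F_{x_0},(x_0,y_0))$ with $v\in C$. If*

$$D''(F_{x_0})_+(x_0,y_0,u,v)(x-x_0-u)\cap(-\operatorname{int}C)=\emptyset\quad\text{for all }x\in E,$$

*then $x_0$ is a weakly efficient solution of (USVVEP).*

*Proof* Let $x\in E$ and $y\in F(x_0,x)$. Then $(x,y+v)\in\operatorname{epi}F_{x_0}$. By Proposition 3.2, the point $(x,y+v)-(x_0,0)-(u,v)=(x-x_0-u,y)$ lies in the graph of the epiderivative. Hence $y\notin-\operatorname{int}C$. □

We now turn to the constrained problem. Let $x_0\in K$, fix any $z_0\in G(x_0)\cap(-D)$, and set

$$S=\operatorname{epi}(F_{x_0},G),\qquad Q=X\times(-\operatorname{int}C)\times(-\operatorname{int}D),\qquad p=(x_0,0,z_0).$$

Then $Q$ is an open convex cone, $\operatorname{cl}Q=X\times(-C)\times(-D)$, and $p\in S\cap\operatorname{cl}Q$.

**Theorem 4.3** (Main theorem) *Let $x_0$ be a weakly efficient solution of (CSVVEP) and let $(u,v,w)\in X\times(-C)\times(-D)$. For every $x\in X$, the set*

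$$D''(F_{x_0},G)_+(x_0,y_0,z_0,u,v,w+z_0)(x)$$

*is disjoint from*

$$B=-\operatorname{int}(C\times D)+\mathbb R(0,z_0)+\mathbb R(v,w+z_0).$$

*In particular, it is disjoint from*

$$-\operatorname{cone}\bigl(\operatorname{int}(C\times D)+\mathbb R(v,w+z_0)\bigr)\setminus\{(0,0)\}. \tag{2}$$

*Proof* If $(x,y,z)\in S\cap Q$, then $G(x)$ meets $z-D\subset-D$ and $F(x_0,x)$ meets $y-C\subset-\operatorname{int}C$, contrary to weak efficiency. Thus

$$S\cap Q=\emptyset. \tag{3}$$

Both $p$ and $q=(u,v,w+z_0)$ lie in $\operatorname{cl}Q$. By Proposition 3.1(ii), the graph $T(T(S,p),q)$ of the epiderivative misses $Q+\mathbb Rp+\mathbb Rq=X\times B$. Finally, $B$ contains the set (2), because $B$ is stable under multiplication by positive scalars. □

**Remark 4.1** Theorem 4.3 of [7] is the assertion about (2), stated under the additional assumptions $v\in-\partial C$ and $(u,v,w)\in T(S,p)$.

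Since $B$ also contains $-\operatorname{int}(C\times D)-(0,z_0)$, Theorem 4.4 of [7] needs no separate proof.

**Corollary 4.4** *Under the assumptions of Theorem 4.3, for every $x\in X$,*

$$D''(F_{x_0},G)_+(x_0,y_0,z_0,u,v,w+z_0)(x)\cap-\bigl(\operatorname{int}(C\times D)+(0,z_0)\bigr)=\emptyset .$$

For the last two results, denote the range of the epiderivative by

$$A(u,v,w)=\bigcup_{x\in X}D''(F_{x_0},G)_+(x_0,y_0,z_0,u,v,w)(x).$$

To obtain multipliers we separate before taking any contingent cone, as in the classical convex Lagrange multiplier argument (compare [1, 11]). One pair of multipliers then serves for all directions.

**Theorem 4.5** *Let $E$ be convex, let $(F_{x_0},G)$ be $C\times D$-convex, and let $x_0$ be a weakly efficient solution of (CSVVEP). Then there is a nonzero pair $(\phi,\psi)\in C^*\times D^*$ such that $\psi(z_0)=0$ and*

$$\inf\{\phi(y)+\psi(z):(y,z)\in A(u,v,w+z_0)\}=0$$

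*for every $(u,v,w)\in X\times(-C)\times(-D)$ for which $A(u,v,w+z_0)\neq\emptyset$. The last condition holds whenever $(u,v,w+z_0)\in T(S,p)$.*

*Proof* By (3), the nonempty convex set $S$ misses the open convex set $Q$. The Hahn-Banach separation theorem gives a nonzero continuous linear functional $\ell$ with $\sup_Q\ell\le\inf_S\ell$. As $Q$ is a cone, this finite supremum is $0$. Hence $\ell\le0$ on $\operatorname{cl}Q$ and $\ell\ge0$ on $S$.

The first inequality forces $\ell(x,y,z)=\phi(y)+\psi(z)$ with $\phi\in C^*$ and $\psi\in D^*$. Since $p\in S\cap\operatorname{cl}Q$, we get $\psi(z_0)=\ell(p)=0$.

The half-space $\{\ell<0\}$ is an open convex cone disjoint from $S$, and its closure contains $p$ and $q=(u,v,w+z_0)$. By Proposition 3.1(ii), $\ell\ge0$ on $T(T(S,p),q)$. If this cone is nonempty, scaling shows that the infimum of $\ell$ on it is $0$. When $q\in T(S,p)$, the cone contains the origin. □

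**Remark 4.2** Nonemptiness is implicit in [7, Theorem 4.5]. Contingent cones are defined there only at points of the set, and the proof uses that the range of the epiderivative contains the origin. The condition cannot be dropped. For example, take $E=X=Y=Z=\mathbb R$, $C=D=\mathbb R_+$, $F\equiv\{0\}$, $G\equiv\{0\}$ and $x_0=z_0=0$. Then $A(0,-1,0)=\emptyset$, and the infimum is $+\infty$.

**Theorem 4.6** *Let $E$ be convex, let $(F_{x_0},G)$ be $C\times D$-convex, and let $(u,v,w)\in T(S,p)$. Suppose that $\phi\in C^*\setminus\{0\}$ and $\psi\in D^*$ satisfy $\psi(z_0)=0$ and*

$$\phi(y)+\psi(z)\ge0\quad\text{for all }(y,z)\in A(u,v,w).$$

*Then $x_0$ is a weakly efficient solution of (CSVVEP).*

*Proof* Let $x\in K$ and $y\in F(x_0,x)$, and choose $z\in G(x)\cap(-D)$. Proposition 3.2 gives $(y,z-z_0)\in A(u,v,w)$, so $\phi(y)\ge-\psi(z)\ge0$. A nonzero element of $C^*$ is negative on $-\operatorname{int}C$. Hence $y\notin-\operatorname{int}C$. □

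**Remark 4.3** Theorem 4.6 of [7] also assumes $v\in C$ and $w\in D$, which we do not need. The infimum in that statement is printed over the domain of the epiderivative. Its proof shows that the range is meant.

## 5 Conclusions

Weak efficiency makes an epigraph disjoint from an open convex cone. Taking a contingent cone at a point of the closure of that cone preserves the disjointness and allows the line spanned by the point to be added to the cone. Two such steps prove the main theorem of [7] and the other necessary conditions of that paper. The only outside result used is the Hahn-Banach separation theorem, and it enters only in the multiplier rule for cone-convex data.
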